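# Sharp Limits on the Smoothness of Center Manifolds in Tanh and Logistic Three-Layer Perceptrons with Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duplicating a hidden unit of a three-layer perceptron turns a local minimizer into a line of critical points. Tsutsui (2020) constructed $C^2$ center manifolds at the two points of this line where one copy has zero output weight. We determine how far this smoothness can be improved for single-output tanh and logistic perceptrons of any width under the squared loss. The results hold for almost every data set above an explicit size, and for every minimizer whose Hessian and Fisher matrices are nonsingular. No center manifold of the gradient flow at these points is $C^\infty$, its Taylor series diverges, and no $C^\infty$ invariant manifold eliminates even one fast variable. If the line is a Milnor-like attractor and $k$ is large, a $C^k$ center manifold extends along the attractive part exactly up to a resonant point, at a distance asymptotic to an explicit constant divided by $k$. The absence of a $C^\infty$ reduction persists for discrete gradient descent with all but countably many small learning constants.

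## 1 Introduction

A three-layer perceptron with $d$ hidden units and one output computes

$$f_{(d)}(x;\theta)=\sum_{i=1}^d v_i\,\varphi(w_i\cdot x),\qquad \theta=(w_1,\dots,w_d,v_1,\dots,v_d).\tag{1.1}$$

In this article, $\varphi$ is either $\tanh$ or the logistic function $(1+\tanh)/2$. With bias terms we write $x=(1,x^1,\dots,x^n)$ and $p=n+1$. Without them, $x=(x^1,\dots,x^n)$ and $p=n$. In both cases $w_i\in\mathbb R^p$. A data set $\{(x_s,y_s)\}_{s=1}^S$ is a point of $\mathbb R^{(n+1)S}$, and it defines a loss and a gradient flow:

$$L_{(d)}(\theta)=\frac12\sum_{s=1}^S\big(f_{(d)}(x_s;\theta)-y_s\big)^2,\qquad \dot\theta=-\nabla L_{(d)}(\theta).\tag{1.2}$$

Fukumizu and Amari (2000) showed that a local minimizer of $L_{(d)}$ gives a line $\{\theta_\lambda\}$ of critical points of $L_{(d+1)}$. When a certain matrix $H$ is definite, the line has attractive and repulsive parts, which meet at the *edges* $\theta_0$ and $\theta_1$. It is then called a Milnor-like attractor. Wei, Zhang, Cousseau, Ozeki, and Amari (2008) analyzed learning near the line by freezing the rapidly converging variables. Tsutsui (2020) supported this reduction by constructing a $C^2$ center manifold at each edge, and he computed the reduced system to second order.

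Later studies treat online learning near the line (Sato, Tsutsui, & Fujiwara, 2020), the landscape far along it (Martinelli, van Meegen, Şimşek, Gerstner, & Brea, 2025), and splittings into many copies (Ding, Li, & Sun, 2026). We know of none that examines the smoothness or the extent of the center manifold.

Since the loss is analytic, one might hope to sum the Taylor series of the center manifold. One might also hope for smooth coordinates in which freezing the fast variables is exact. General theory gives only a $C^k$ manifold for each finite $k$, on a neighborhood that may depend on $k$. We prove that the shrinking of this neighborhood cannot be avoided, and we find its rate. Assume that

$$S\ge M+2,\qquad M:=d(p+1)(p+2)/2.\tag{1.3}$$

For almost every data set, the following hold at every minimizer with nonsingular Hessian and Fisher matrices.

- No $C^\infty$ invariant manifold of positive codimension passes through an edge and is tangent to all the slow directions (theorem 1).
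- If $H$ is definite and $k$ is large, a $C^k$ center manifold can contain the attractive segment from $\theta_0$ to $\theta_\lambda$ exactly when $|\lambda|<|\lambda_k|$. Here $|\lambda_k|\sim a_{\min}/(k\|H\|)$, and $a_{\min}$ is the smallest decay rate of the fast variables (theorem 2).

The mechanism is due to van Strien (1979), who built a polynomial system in which resonant equilibria accumulate and destroy smoothness; see also Sijbrand (1985). It has been studied in depth for unfoldings of planar saddle-nodes (Rousseau, 2013; Kristiansen & Szmolyan, 2024). Recently, King, Kaszás, Buza, Jussiau, and Haller (2026) located such resonances near Hopf bifurcations, and Kogelbauer and de la Llave (2026) described resonant invariant manifolds by logarithmic expansions.

A resonance is an obstruction only if a certain nonlinear coefficient is nonzero. Section 3.3 gives a Milnor-like attractor that has infinitely many resonances and yet has an analytic center manifold. The coefficients are easily made nonzero if the vector field may be perturbed arbitrarily. For a perceptron, however, infinitely many coefficients must be controlled with finitely many data points. Our main step is to show that the same two data points control every coefficient of high order.

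Section 2 computes the spectrum along the singular region. Section 3 states and proves the main results, including a version for discrete gradient descent, and section 4 concludes. The nonvanishing of the coefficients is proved in the appendix.

## 2 Singular Region and Its Spectrum

Let $\theta^*$ be a critical point of $L_{(d)}$, and put $D=d(p+1)$ and $f^*=f_{(d)}(\cdot\,;\theta^*)$. Define

$$\psi(x)=\nabla_\theta f_{(d)}(x;\theta^*)\in\mathbb R^D,\qquad F=\sum_s\psi(x_s)\psi(x_s)^T.$$

We call $\theta^*$ a *regular minimizer* if the Fisher matrix $F$ and the Hessian of $L_{(d)}$ at $\theta^*$ are both positive definite. This forces $v_i^*\neq0$ for all $i$. Let

$$e_s=f^*(x_s)-y_s,\qquad g(w)=\sum_s e_s\varphi(w\cdot x_s),\qquad H_i=v_i^*\nabla^2g(w_i^*).$$

Criticality and the definition of $H_i$ then read

$$g(w_i^*)=0,\qquad \nabla g(w_i^*)=0,\qquad \nabla^2g(w_i^*)=H_i/v_i^*\qquad(1\le i\le d).\tag{2.1}$$

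After relabeling, the unit to be duplicated is unit 1. We call its copy unit 0, and write $L=L_{(d+1)}$ and $H=H_1$. The point $\theta_\lambda$ is given by

$$w_0=w_1=w_1^*,\qquad v_0=\lambda v_1^*,\qquad v_1=(1-\lambda)v_1^*,$$

with the other units unchanged. Exchanging the two copies exchanges the edges, so we consider only $\theta_0$. Expanding the square gives

$$L(\theta)=\frac12\sum_s\big(f_{(d+1)}(x_s;\theta)-f^*(x_s)\big)^2+\sum_{i=0}^d v_i\,g(w_i)+\text{const}.\tag{2.2}$$

Hence every $\theta_\lambda$ is critical. Let $K(\lambda)$ be the Hessian of $L$ there. For a displacement $\delta$, we use the orthonormal coordinates

$$z=\frac{\delta v_0-\delta v_1}{\sqrt2},\qquad u=\delta w_0,\qquad \eta=\Big(\delta w_1,\dots,\delta w_d,\frac{\delta v_0+\delta v_1}{\sqrt2},\delta v_2,\dots,\delta v_d\Big).$$

Let $G$ be the $D\times D$ diagonal matrix with $\sqrt2$ in the $v_1$ position and 1 elsewhere. Let $J:\mathbb R^p\to\mathbb R^D$ be the inclusion of the $w_1$ block, and put

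$$B=GFG,\qquad \mathcal H=\operatorname{diag}(H_1,\dots,H_d),\qquad A=B+\operatorname{diag}(\mathcal H,O).$$

Then $A=G\,\nabla^2L_{(d)}(\theta^*)\,G$ is positive definite. With $\tilde\eta=\eta+\lambda J(u-\delta w_1)$, equations 2.1 and 2.2 give

$$\delta^TK(\lambda)\delta=\tilde\eta^TB\tilde\eta+\eta^T(A-B)\eta+\lambda\big(u^THu-\delta w_1^TH\delta w_1\big).$$

Thus $K(\lambda)$ is a polynomial in $(\lambda,B,\mathcal H)$, and in the order $(z,u,\eta)$,

$$K(\lambda)=\begin{pmatrix}0&0&0\\0&\lambda H+O(\lambda^2)&\lambda J^TB+O(\lambda^2)\\0&\lambda BJ+O(\lambda^2)&A+O(\lambda)\end{pmatrix}.\tag{2.3}$$

The kernel of $K(0)$ is the $(p+1)$-dimensional space $\mathcal C=\{\eta=0\}$. This is the center subspace found by Tsutsui (2020, theorem 2 and section 3.4).

We call $(B,\mathcal H)$ *simple* if each of $H$ and $A$ has only simple, nonzero eigenvalues. A *mode* is a choice of an eigenvalue $h$ of $H$ and an eigenvalue $a$ of $A$, with eigenvectors $\omega$ and $\xi$. For small $\lambda$, a mode determines two eigenpairs $(\mu,\alpha)$ and $(\nu,\beta)$ of $K(\lambda)$:

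$$\begin{aligned}\mu(\lambda)&=h\lambda+O(\lambda^2),&\alpha(\lambda)&=(0,\omega,0)+O(\lambda),\\ \nu(\lambda)&=a+O(\lambda),&\beta(\lambda)&=\big(0,\ \lambda a^{-1}J^TB\xi+O(\lambda^2),\ \xi+O(\lambda)\big).\end{aligned}\tag{2.4}$$

The second line is the perturbation of a simple eigenvalue, with the $u$ component read from the middle row of equation 2.3. For the first line, note that the $p$ small eigenvalues of the $(u,\eta)$ block have a spectral subspace $\eta=X(\lambda)u$, where $X$ is analytic and $X(0)=0$. In the coordinate $u$, the matrix $K(\lambda)$ acts on this subspace as $\lambda(H+O(\lambda))$, and $h$ is a simple eigenvalue of $H$.

The ratio $\mu/\nu$ has a simple zero at $\lambda=0$. For every large integer $k$, there is therefore a unique small *resonant point* $\lambda_k$ with

$$k\,\mu(\lambda_k)=\nu(\lambda_k),\qquad \lambda_k=\frac{a}{hk}+O(k^{-2}).\tag{2.5}$$

These constructions apply equally to complex symmetric $B$ and $H_i$. Near any simple pair, the eigenpairs can be chosen holomorphic in $(\lambda,B,\mathcal H)$. The points $\lambda_k$, for all large $k$, are then holomorphic on one common neighborhood of that pair.

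## 3 Smoothness of the Center Manifold

**3.1 Brief Review of Invariant Manifolds.** Submanifolds are embedded and have no boundary. A $C^1$ submanifold $W$ is *locally invariant* if $\nabla L$ is tangent to $W$ at each of its points.

**Definition 1.** *A reducing manifold is a locally invariant submanifold $W$ such that $\theta_0\in W$ and $T_{\theta_0}W\supset\mathcal C$. It is a center manifold if $T_{\theta_0}W=\mathcal C$.*

The codimension of a reducing manifold is the number of fast variables that it eliminates.

Suppose that $\theta_\lambda\in W$, and let $T=T_{\theta_\lambda}W$. Near this point, $W$ is the graph of a map $\Gamma:T\to T^\perp$ with $\Gamma(0)=0$ and $D\Gamma(0)=0$. Write $V(\delta)=\nabla L(\theta_\lambda+\delta)$, with components $V_T$ and $V_\perp$. Local invariance means

$$V_\perp(q+\Gamma(q))=D\Gamma(q)\,V_T(q+\Gamma(q)).\tag{3.1}$$

The right side is $o(|q|)$, so the symmetric matrix $K(\lambda)$ preserves $T$ and $T^\perp$. For $\lambda=0$ and $T=\mathcal C$, equation 3.1 determines a formal power series $\Gamma$ order by order (Carr, 1981). This is the Taylor series of the center manifold.

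We use the following persistence theorem.

**Proposition 1** *(Fenichel, 1971; Hirsch, Pugh, & Shub, 1977). Let a smooth vector field $X_0$ with flow $\Phi_t$ have a compact smooth invariant submanifold $Z$, together with a continuous invariant bundle $N$ complementary to $TZ$. Let $k\ge1$. Suppose that for some $t>0$,*

$$\|D\Phi_t|_{N_q}\|\,\big\|(D\Phi_t|_{T_qZ})^{-1}\big\|^j<1\qquad(q\in Z,\ 0\le j\le k).$$

*Then every smooth vector field sufficiently $C^k$-close to $X_0$ has a $C^k$ invariant manifold that is $C^1$-close to $Z$.*

**3.2 Main Results.** In the following theorems, "almost every" refers to Lebesgue measure on $\mathbb R^{(n+1)S}$. The conclusions therefore hold with probability one whenever the inputs and labels have a joint density.

**Theorem 1.** *Assume condition 1.3. For almost every data set, every regular minimizer, and every choice of the duplicated unit, there is no $C^\infty$ reducing manifold of positive codimension. In particular, there is no $C^\infty$ center manifold, and the Taylor series of the center manifold converges on no neighborhood of the origin.*

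Consequently, no $C^\infty$ coordinate system around the edge has a fast coordinate that can be frozen exactly at its equilibrium value. The corresponding level set would be a reducing manifold of codimension one.

When $H$ is definite, the attractive part adjacent to $\theta_0$ is the side where $\lambda$ has the sign of $H$, as equation 2.4 shows.

**Theorem 2.** *In the setting of theorem 1, suppose that $H$ is definite. Take the mode in which $h$ has the largest modulus and $a=a_{\min}$ is the smallest eigenvalue of $A$. There is a $k_0$, depending on the data and the minimizer, such that the following holds for all $k\ge k_0$ and all $\lambda$ with the sign of $H$. A $C^k$ center manifold containing the segment $[\theta_0,\theta_\lambda]$ exists if and only if*

$$|\lambda|<|\lambda_k|,\qquad\text{where}\quad |\lambda_k|=\frac{a_{\min}}{k\,\|H\|}+O(k^{-2}).$$

For every $S$ satisfying condition 1.3, regular minimizers with $H$ definite of either sign occur on nonempty open sets of data. This is shown in step 1 of the appendix.

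**3.3 Resonance Coefficients.** Fix a simple pair and a mode, and evaluate $K,V,\mu,\alpha,\beta$ at $\lambda=\lambda_k$. Following the parameterization method (Cabré, Fontich, & de la Llave, 2003), we look for a trajectory of the form $\theta_{\lambda_k}+c(e^{-\mu t})$, where $c(\tau)=\sum_{j\ge1}c_j\tau^j$ and $c_1=\alpha$. The equation $\mu\tau c'(\tau)=V(c(\tau))$ becomes

$$(j\mu I-K)c_j=[\tau^j]\,V\Big(\sum_{l<j}c_l\tau^l\Big)\qquad(j\ge2),\tag{3.2}$$

where $[\tau^j]$ extracts a coefficient. If none of $2\mu,\dots,(k-1)\mu$ is an eigenvalue of $K$, then $c_2,\dots,c_{k-1}$ are uniquely determined. In that case we define

$$\rho_k=\beta^T\,[\tau^k]\,V\Big(\sum_{l<k}c_l\tau^l\Big).\tag{3.3}$$

Since $\beta^T(k\mu I-K)=0$, equation 3.2 can be solved for $j=k$ only if $\rho_k=0$.

It is convenient to clear denominators. By Cramer's rule, $\rho_k$ is a polynomial divided by a power of $\prod_{j=2}^{k-1}\det(j\mu I-K)$. Multiplying by a strictly higher power gives a polynomial $\hat\rho_k$ in $\mu,\alpha,\beta$ and the Taylor coefficients of $V$ up to order $k$. It is nonzero exactly when $\rho_k$ is defined and nonzero. Rescaling $\alpha$ or $\beta$ multiplies it by a nonzero factor.

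**Proposition 2.** *Assume condition 1.3. For almost every data set, every regular minimizer, and every choice of the duplicated unit, the pair $(B,\mathcal H)$ is simple. Moreover, for every mode, $\hat\rho_k\ne0$ for all sufficiently large $k$.*

The proof is in the appendix. To see why the eigenvalues alone cannot give theorem 1, consider the model potential

$$\tfrac12m^2+\tfrac12\big(v_0w_0^2+v_1w_1^2\big),\qquad m=v_0+v_1-1,$$

with scalar $w_0,w_1$. It has a Milnor-like attractor with Hessian eigenvalues $0,\lambda,1-\lambda,2$, so resonances accumulate at the edge. On the invariant hyperplane $w_1=0$, however, the function $E=\frac12w_0^2+2m-2v_0m+m^2$ satisfies $\dot E=-2E$. Thus $\{w_1=E=0\}$ is an analytic center manifold near the edge.

Two lemmas connect $\rho_k$ with invariant manifolds. In both, $\theta^*$ is a regular minimizer whose pair is simple. We fix $\lambda_*>0$ so that, for $|\lambda|\le\lambda_*$, the eigenpairs in equation 2.4 exist and the $D$ fast eigenvalues remain simple and separated from the other $p+1$.

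**Lemma 1.** *Let $W$ be a $C^1$ reducing manifold.*

1. *$W$ contains $\theta_\lambda$ for all $\lambda$ near 0.*
2. *Suppose that $W\supset[\theta_0,\theta_\lambda]$ and $|\lambda|\le\lambda_*$. Then $\alpha(\lambda)\in T_{\theta_\lambda}W$. If $\beta(0)\perp T_{\theta_0}W$, then also $\beta(\lambda)\perp T_{\theta_\lambda}W$.*

**Proof.** Use the graph representation at $\theta_0$. Since $T\supset\mathcal C$, the matrix $K(0)$ maps $T^\perp$ invertibly onto itself. Write the displacement of a nearby critical point as $q+\Gamma(q)+y$, with $y\in T^\perp$. As this point approaches $\theta_0$,

$$V(q+\Gamma(q))=-K(0)y+o(1)|y|.$$

At $q+\Gamma(q)$ we therefore have $|V_T|=o(1)|y|$, while $|V_\perp|$ is at least a positive constant times $|y|$. Equation 3.1 gives $|V_\perp|\le|V_T|$ near the origin. Hence $y=0$, which proves part 1.

Along the segment, the orthogonal projection onto the tangent space of $W$ commutes with $K$. It therefore commutes with the spectral projection for the $p+1$ small eigenvalues, and with the projection onto $\beta$. The trace of each product is an integer and depends continuously on the point, so it is constant. This proves part 2. □

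**Lemma 2.** *Let $W$ be a $C^k$ locally invariant submanifold through $\theta_{\lambda_k}$, where $|\lambda_k|\le\lambda_*$. If its tangent space $T$ at that point contains $\alpha$ and is orthogonal to $\beta$, then $\hat\rho_k=0$.*

**Proof.** We may assume that $\rho_k$ is defined. Let $\Gamma_k$ be the Taylor polynomial of $\Gamma$ of degree $k$. We have $\Gamma-\Gamma_k=o(|q|^k)$, $D\Gamma-D\Gamma_k=o(|q|^{k-1})$, and $V_T=O(|q|)$. Thus $\Gamma_k$ satisfies equation 3.1 up to $o(|q|^k)$.

None of $2\mu,\dots,k\mu$ is an eigenvalue of $K|_T$. For $k\mu=\nu$, this holds because $\nu$ is simple and $\beta\perp T$. We can therefore solve successively for the coefficients of a polynomial curve $q(\tau)=\alpha\tau+\cdots$ in $T$ such that

$$\mu\tau q'(\tau)=V_T\big(q(\tau)+\Gamma_k(q(\tau))\big)+O(\tau^{k+1}).$$

The curve $c=q+\Gamma_k(q)$ then satisfies $\mu\tau c'=V(c)+o(\tau^k)$. Its coefficients solve equation 3.2 for all $j\le k$, so $\rho_k=0$. □

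**3.4 Proofs of the Main Results.** We take a data set for which proposition 2 holds.

**Proof of Theorem 1.** Suppose that $W$ is a $C^\infty$ reducing manifold of positive codimension. The space $(T_{\theta_0}W)^\perp$ is nonzero, invariant under $K(0)$, and orthogonal to $\mathcal C$. It therefore contains $\beta(0)$ for some mode. By lemma 1, the hypotheses of lemma 2 hold at $\theta_{\lambda_k}$ for all large $k$. Hence $\hat\rho_k=0$ for all large $k$, contrary to proposition 2.

If the Taylor series converged near the origin, its sum would solve equation 3.1 and define an analytic center manifold. □

**Proof of Theorem 2.** Decrease $\lambda_*$ so that the following hold on $[-\lambda_*,\lambda_*]$:

- The ratio $\mu/\nu$ is strictly monotone.
- The eigenvalue $\nu$ is positive and is the smallest fast eigenvalue.
- The $p$ slow eigenvalues of the $(u,\eta)$ block have a common sign, and the largest of their moduli is $|\mu|$.

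Take $k$ so large that $|\lambda_k|<\lambda_*$ and $\hat\rho_k\ne0$. If $|\lambda|\ge|\lambda_k|$, a $C^k$ center manifold containing $[\theta_0,\theta_\lambda]$ also contains $[\theta_0,\theta_{\lambda_k}]$. Lemmas 1 and 2 then give a contradiction.

Conversely, consider a segment that stops short of $\theta_{\lambda_k}$, and now let $\lambda$ denote the variable along the line. The segment corresponds to a subset of the interior of a compact interval $\mathcal I$ on which $k|\mu|<\nu$. Choose smooth orthonormal frames $O_1(\lambda)$ and $O_2(\lambda)$ for the slow and fast subspaces of the $(u,\eta)$ block, and put $K_j=O_j^TKO_j$. For $r>0$, introduce coordinates $(\lambda,U,Y)$ by

$$\theta=\theta_\lambda+r\big(O_1(\lambda)U+O_2(\lambda)Y\big).$$

The gradient flow becomes

$$\dot\lambda=O(r^2),\qquad \dot U=-K_1(\lambda)U+O(r),\qquad \dot Y=-K_2(\lambda)Y+O(r),\tag{3.4}$$

where the estimates hold in $C^k$ on compact sets.

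We compactify the system obtained at $r=0$. Regard $\mathcal I$ as an arc of a circle $\mathbb T$. Compose $K_1$ and $K_2$ with a smooth map $\mathbb T\to\mathcal I$ that is the identity near the segment. Extend the linear flow of $U$ to the projective space $\mathbb{RP}^p\supset\mathbb R^p$. This gives a smooth vector field $X_0$ on $\mathbb T\times\mathbb{RP}^p\times\mathbb R^D$, with the compact invariant manifold $Z=\{Y=0\}$.

Along each orbit of $X_0$, the variable $\lambda$ is constant, and the $Y$ directions contract at least by the factor $e^{-\nu t}$. The backward flow on $\mathbb{RP}^p$ is induced by $\Pi=\operatorname{diag}(1,e^{tK_1})$. Its derivative in the round metric has norm at most $\|\Pi\|\,\|\Pi^{-1}\|$, which equals $e^{t|\mu|}$ because $K_1$ is semidefinite. Duhamel's formula gives $\|\partial_\lambda\Pi\|\le Ct\|\Pi\|$. Hence

$$\big\|(D\Phi_t|_{T_qZ})^{-1}\big\|\le C'(1+t)e^{t|\mu|}.$$

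Since $\nu-k|\mu|$ has a positive minimum on $\mathcal I$, the hypothesis of proposition 1 holds for large $t$.

Add to $X_0$ the error terms of equation 3.4, multiplied by a fixed cutoff function that equals 1 near the segment. For small $r$, the resulting field $X$ has a $C^k$ invariant graph $Y=\Gamma(q)$, $q\in Z$, with $\Gamma$ small in $C^1$. Fix $q=(\lambda,0)$ on the segment, and let $X^Z$ and $X^Y$ be the components of $X$. The map

$$Y\mapsto X^Y(q,Y)-D\Gamma(q)\,X^Z(q,Y)$$

has derivative $-K_2+O(r)$ uniformly, so it is injective. It vanishes at $Y=\Gamma(q)$ by invariance, and at $Y=0$ because $\theta_\lambda$ is critical. Thus the graph contains the segment.

The part of the graph near the segment is locally invariant for the true flow. Its tangent space at $\theta_0$ is invariant under $K(0)$ and complementary to the fast subspace, so it equals $\mathcal C$. □

**3.5 Finite Learning Constant.** For the gradient descent map $\theta\mapsto\theta-\varepsilon\nabla L(\theta)$, we define reducing manifolds as in definition 1. Local invariance now means that a neighborhood of $\theta_0$ in $W$ is mapped into $W$.

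**Theorem 3.** *In the setting of theorem 1, for all but countably many $\varepsilon\in(0,1/\|A\|)$, the gradient descent map has no $C^\infty$ reducing manifold of positive codimension.*

**Proof.** Equation 3.1 is replaced by

$$\Gamma(q)-\varepsilon V_\perp(q+\Gamma(q))=\Gamma\big(q-\varepsilon V_T(q+\Gamma(q))\big).$$

This again gives $|V_\perp|\le o(1)|V_T|$ near the origin. The proof of lemma 1 therefore applies near $\theta_0$.

In section 3.3, replace $\mu\tau c'(\tau)$ by $\big(c(\tau)-c((1-\varepsilon\mu)\tau)\big)/\varepsilon$. This replaces each $j\mu$ by $(1-(1-\varepsilon\mu)^j)/\varepsilon$, a polynomial in $\varepsilon$ whose value at zero is $j\mu$. The Taylor polynomial $\Gamma_k$ satisfies the new invariance equation up to $o(|q|^k)$, so the proof of lemma 2 applies with the same replacement.

The resonance equation becomes

$$\frac{\log(1-\varepsilon\mu(\lambda))}{\log(1-\varepsilon\nu(\lambda))}=\frac1k.$$

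Fix $\varepsilon_1<1/\|A\|$. The left side is analytic in $(\lambda,\varepsilon)$ near $\{0\}\times[0,\varepsilon_1]$, equals $\mu/\nu$ at $\varepsilon=0$, and has a simple zero at $\lambda=0$. For large $k$, the solution $\lambda_k(\varepsilon)$ is thus analytic on $[0,\varepsilon_1]$, and it tends to zero as $k\to\infty$.

The corresponding coefficient $\hat\rho_k(\varepsilon)$ is analytic too. By proposition 2 it is nonzero at $\varepsilon=0$ for large $k$, so it has finitely many zeros. Exclude these zeros for all modes and all large $k$, and argue as for theorem 1. Finally, let $\varepsilon_1$ increase to $1/\|A\|$ along a sequence. □

## 4 Conclusion

For tanh and logistic perceptrons with sufficiently many generic data, the center manifold at a duplicated regular minimizer can be given any finite order of smoothness, but not infinite order. On a Milnor-like attractor, requiring $k$ derivatives confines it to a portion of the attractive part whose length is of order $1/k$. Tsutsui's second-order reduced system is unaffected, as is every finite refinement of it. What fails is the passage from these approximations to a $C^\infty$ invariant manifold.

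Our proof does not identify the exceptional null set. In particular, it does not decide the cases of noiseless labels from a fixed teacher that Tsutsui (2020) simulated. It also uses the poles and the exponential tails of the two activation functions, so other activations need a separate argument.

## Appendix: Proof of Proposition 2

We continue $\hat\rho_k$ analytically to complex data and evaluate it in a limit where two inputs go to infinity. Complex parameters have been used before to pass from one divergent example to almost all members of a family, notably by Pérez-Marco (2003), following Ilyashenko. Here we need only the identity theorem.

Let $b\in\mathbb R^p$ be the coordinate vector with $b\cdot x=x^1$. The next lemma supplies the matrices at which the limit is taken.

**Lemma 3.** *Let $B=\begin{pmatrix}Q&P\\P^T&R\end{pmatrix}$ be real and positive definite. Suppose that the $dp\times dp$ block $Q$ has no zero entry and that $P$ is injective. Then there are complex symmetric $H_1,\dots,H_d$ such that $(B,\mathcal H)$ is simple and:*

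1. *No two distinct eigenvalues of $H$, and no two distinct eigenvalues of $A$, have a real ratio.*
2. *$b^T\omega\ne0$ and $b^TJ^TB\xi\ne0$ for all eigenvectors $\omega$ of $H$ and $\xi$ of $A$.*

**Proof.** We first show that $\chi(t,\mathcal H)=\det(tI-A)$ is an irreducible polynomial. Otherwise it is a product of two factors, each monic of positive degree in $t$. Restrict to $\mathcal H=\operatorname{diag}(m_1,\dots,m_{dp})$. Since $\chi$ has degree one in each $m_j$, each $m_j$ occurs in exactly one factor.

Suppose that one factor contains no $m_j$. Then some $t_0$ is an eigenvalue of $A$ for every diagonal $\mathcal H$, and taking $\mathcal H=0$ shows that $t_0$ is real. Take $\mathcal H=\sqrt{-1}\,I$ and an eigenvector $\xi=(\xi_w,\xi_v)$ for $t_0$. The imaginary part of $\bar\xi^T(A-t_0I)\xi=0$ gives $\xi_w=0$. The eigenvalue equation then gives $P\xi_v=0$, so $\xi=0$, a contradiction.

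Hence some $m_j$ and $m_l$ occur in different factors, which implies $\partial_{m_j}\partial_{m_l}\log\chi=0$. But as $t\to\infty$,

$$\partial_{m_j}\partial_{m_l}\log\chi=-\big[(tI-A)^{-1}\big]_{jl}^2=-Q_{jl}^2\,t^{-4}+O(t^{-5}).$$

This contradiction proves irreducibility.

By Gauss's lemma, $\chi$ is irreducible over the field of rational functions of $\mathcal H$. Its discriminant is therefore nonzero, and $A$ has no proper nonzero invariant subspace over that field. In particular, for $c=BJb\ne0$, the polynomial $\det[c,Ac,\dots,A^{D-1}c]$ is not identically zero. Wherever it is nonzero, every eigenvector $\xi$ of the symmetric matrix $A$ satisfies $\xi^Tc\ne0$.

Similarly, a generic symmetric $H$ has simple nonzero eigenvalues and has $b$ as a cyclic vector. We can thus choose a small real $\mathcal H^0$ at which $A$ is positive definite, the pair is simple, and property 2 holds. The last two properties persist on a complex ball around $\mathcal H^0$, on which the eigenvalues are holomorphic.

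No ratio of distinct eigenvalues is constant on this ball. For $H$, this is seen by adding multiples of the identity. For $A$, a constant ratio $\kappa$ would satisfy $\kappa>0$ and $\kappa\ne1$. The resultant of $\chi(\kappa t,\mathcal H)$ and $\chi(t,\mathcal H)$ would vanish identically, and irreducibility would give $\chi(\kappa t,\mathcal H)=\kappa^D\chi(t,\mathcal H)$. Setting $t=0$ yields $\kappa^D=1$, which is impossible.

By the open mapping theorem, each ratio is real only on a closed nowhere dense subset of the ball. Any point outside these finitely many sets has property 1. □

**Proof of Proposition 2.** Relabeling the units preserves regular minimizers, so it suffices to duplicate unit 1.

*Step 1: Coordinates for the data.* Let $\Psi(x)\in\mathbb R^M$ list the partial derivatives of order at most two of $w\mapsto\varphi(w\cdot x)$ at $w_1^*,\dots,w_d^*$. Put

$$\Delta=\det[\Psi(x_1),\dots,\Psi(x_M)].$$

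We check that $\Delta$ is not identically zero at the parameter

$$v_i^*=1,\qquad w_i^*=\gamma_ib,\qquad 1=\gamma_1<\dots<\gamma_d,\tag{A.1}$$

where the $\gamma_i$ have pairwise irrational ratios. A linear relation among the components of $\Psi$ has the form

$$\sum_{i=1}^d\sum_{j=0}^2q_{ij}(x)\,\varphi^{(j)}(\gamma_ix^1)=0,$$

with polynomials $q_{ij}$ whose coefficients are those of the relation. The relation extends to complex $x$. The function $\varphi^{(j)}(\gamma_ix^1)$ has poles of order $j+1$ on the infinitely many hyperplanes $\gamma_ix^1\in\sqrt{-1}\,\pi(\mathbb Z+\frac12)$, and different units share none of these. Hence $q_{i2}$ vanishes on all of them and is zero. The same follows in turn for $q_{i1}$ and $q_{i0}$. The components of $\Psi$ are therefore linearly independent, so $\Delta\not\equiv0$.

When $\Delta\ne0$, equation 2.1 determines $e_1,\dots,e_M$ from

$$\zeta=(x_1,\dots,x_S,\ \theta^*,\ \mathcal H,\ e_{M+1},\dots,e_S),$$

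which has $(n+1)S$ free entries. Let $\mathcal X$ be the set of complex $\zeta$ for which no $w_i^*\cdot x_s$ is a pole of $\varphi$, every $v_i^*\ne0$, and $\Delta\ne0$. This set is the complement of the zeros of a nonzero entire function, so it is connected. By equation 2.2, the Taylor coefficients of $\nabla L$ at $\theta_\lambda$ are holomorphic in $(\zeta,\lambda)$ and affine in $e_{M+1},\dots,e_S$. The pair $(B,\mathcal H)$ does not depend on these residuals.

The real triples $((x_s),\theta^*,(e_s))$ with $F$ nonsingular and $\sum_se_s\psi(x_s)=0$ form a vector bundle of total dimension $nS+D+(S-D)=(n+1)S$. The part with $\Delta=0$ is null, and the rest is parameterized by the real points of $\mathcal X$. The map to data sets, given by $y_s=f^*(x_s)-e_s$, is smooth between manifolds of equal dimension. It therefore sends null sets to null sets. Thus it suffices to prove the assertion for almost every real $\zeta\in\mathcal X$.

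A real $\zeta\in\mathcal X$ with small $\mathcal H$ gives a regular minimizer, and $H$ may be chosen definite of either sign. By the implicit function theorem, these properties persist when the data are perturbed. This proves the remark after theorem 2. Choosing residuals to produce local minimizers is an idea used by Ding, Li, and Sun (2022).

*Step 2: Two distant inputs.* Take $\theta^*$ as in equation A.1. Fix real $x_1,\dots,x_{S-2}$ with positive coordinates such that $\Delta\ne0$ and

$$\det\Big[\sum_{s\le S-2}x_s^1\,\varphi'(\gamma_ix_s^1)\,\varphi(\gamma_jx_s^1)\Big]_{i,j=1}^d\ne0.\tag{A.2}$$

Such inputs exist because $M\le S-2$ and neither analytic function is identically zero. For the second one, set $x_s^1=0$ for $s>d$. It then factors into two determinants, neither of which is identically zero, by the linear independence in step 1.

Let $x_{S-1}^1=t$ and $x_S^1=2t$, and set the other free coordinates of these two inputs to zero. As $t\to\infty$, the $w$ components of $\psi(x_{S-1})$ and $\psi(x_S)$ tend to 0, and their $v$ components tend to 1. Hence $B$ tends to a real matrix $B_\infty$. This matrix is positive definite since $\Delta\ne0$. Its block $Q$ has positive entries, and its block $P$ is injective by equation A.2.

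Choose $\mathcal H$ by applying lemma 3 to $B_\infty$. For $k\ge2$, $\sigma\in\mathbb C$, and large $t$, define $\zeta(t,\sigma)\in\mathcal X$ by these choices together with

$$e_s=0\quad(M<s\le S-2),\qquad e_{S-1}=-e_S=\frac{\sigma}{t^{k+1}\varphi^{(k+1)}(t)}.$$

The ray $\zeta(t,0)$ does not depend on $k$. Its pairs $(B,\mathcal H)$ are simple for all $t$ at least some $t_0$.

*Step 3: The limit of the coefficient.* The last two data points contribute to $g$ the function

$$g_t(w)=e_{S-1}\big(\varphi(w\cdot x_{S-1})-\varphi(w\cdot x_S)\big).$$

We have $\varphi(t)=1-c_0e^{-2t}+O(e^{-4t})$ with $c_0>0$, and this expansion may be differentiated. The constant terms cancel in $g_t$. Consider a partial derivative of $g_t$ at $w_i^*$ of total order at most $k+1$, with $j$ differentiations in the direction $b$. It is

$$O\big(t^{\,j-k-1}e^{-2(\gamma_i-1)t}\big).$$

It therefore tends to zero unless $i=1$ and $j=k+1$, in which case it tends to $\sigma$. In particular, the derivatives of order at most two tend to zero, so $e_1,\dots,e_M$ have limits independent of $\sigma$.

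The first sum in equation 2.2 does not involve the residuals. Each of its last two terms converges near the singular line, with all derivatives, to $\frac12(\sum_{i=0}^dv_i-d)^2$. Consequently, the Taylor coefficients of $L$ at $\theta_\lambda$ of orders $1$ to $k+1$ converge, locally uniformly in complex $\lambda$. The only part of the limit that depends on $\sigma$ is

$$\frac{\sigma}{(k+1)!}\Big(\lambda\,(b^T\delta w_0)^{k+1}+(1-\lambda)(b^T\delta w_1)^{k+1}\Big).\tag{A.3}$$

Take any mode of $(B_\infty,\mathcal H)$. For large $k$, every eigenvalue of $K(\lambda_k)$ other than $0$, $\mu$, and $\nu=k\mu$ has a nonreal ratio to $\mu$. This follows from property 1 of lemma 3 and equation 2.4. Hence $\rho_k$ is defined for the limiting Taylor coefficients.

The term A.3 changes $V$ only in degree $k$, so it leaves $c_1,\dots,c_{k-1}$ unchanged. The limiting $\rho_k$ is thus an affine function of $\sigma$, with slope

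$$\frac1{k!}\Big(\lambda_k\,(b^T\alpha_{w_0})^k\,b^T\beta_{w_0}+(1-\lambda_k)(b^T\alpha_{w_1})^k\,b^T\beta_{w_1}\Big).\tag{A.4}$$

Here the subscripts denote the $\delta w_0$ and $\delta w_1$ components. By equation 2.4 and property 2 of lemma 3, there are constants $c,C>0$ such that, for all large $k$,

$$|b^T\alpha_{w_0}|\ge c,\qquad |b^T\beta_{w_0}|\ge c|\lambda_k|,\qquad |b^T\alpha_{w_1}|\le C|\lambda_k|,\qquad |b^T\beta_{w_1}|\le C.$$

Inside the parentheses of expression A.4, the first term has modulus at least $c^{k+1}|\lambda_k|^2$, and the second has modulus at most $2C^{k+1}|\lambda_k|^k$. Since $\lambda_k\to0$, the slope is nonzero for all large $k$.

We conclude that there is a $k_1$ with the following property. For every mode and every $k\ge k_1$, some $\sigma$ satisfies

$$\lim_{t\to\infty}\hat\rho_k(\zeta(t,\sigma))\ne0.\tag{A.5}$$

*Step 4: Analytic continuation.* Let $\mathcal X^\circ\subset\mathcal X$ be the set where $(B,\mathcal H)$ is simple. Its complement is the zero set of a holomorphic function, which is not identically zero by step 2. Hence $\mathcal X^\circ$ is connected and contains almost every real point of $\mathcal X$.

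Fix a real $\zeta_0\in\mathcal X^\circ$ and a mode there. Join $\zeta_0$ to $\zeta(t_0,0)$ by a path in $\mathcal X^\circ$, and continue along the ray $\zeta(t,0)$. The corresponding pairs, together with the limit $(B_\infty,\mathcal H)$, form a compact path of simple pairs. The mode continues along this path.

Cover the path of pairs by a finite chain of the neighborhoods described at the end of section 2. Since the chain is finite, there is a single $k_2\ge k_1$ such that every $\hat\rho_k$ with $k\ge k_2$ is holomorphic on a fixed ball $\mathcal U$ around $\zeta_0$ and continues analytically along the whole path. Changes in the normalization of the eigenvectors introduce only nonvanishing factors.

Suppose that one of these functions vanished identically on $\mathcal U$. It would then vanish near $\zeta(t,0)$ for every $t\ge t_0$. Being a polynomial in the free residuals, it would also vanish at $\zeta(t,\sigma)$ for every $\sigma$. This contradicts equation A.5.

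Thus, for each $k\ge k_2$, the real zeros of $\hat\rho_k$ in $\mathcal U$ form a null set. Take the union over $k$ and over the finitely many modes, shrinking $\mathcal U$ so that it serves for all of them. Countably many such balls cover the real points of $\mathcal X^\circ$, and the proposition follows from step 1. □
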